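# Degree-Independent Limits of Distributed Sum-of-Squares Stability Tests for Polynomial PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent distributed sum-of-squares (SOS) program tests local stability of a 1D polynomial Partial Differential Equation (PDE) on an $L_2$-ball, using squares integrated over one spatial variable. For PDEs of any order with polynomial coefficients, we prove that this program is infeasible, at every degree and every radius, whenever the leading nonlinear term can produce energy. This includes the Fisher equation, on which the program was demonstrated. The obstruction persists if the integrands are replaced by nonnegative polynomials in the same quantities, evaluated at any number of independent points. Ordering the points removes it for linearly stable Dirichlet problems $u_t=u_{ss}+f(u)$ with $\deg f\le5$, where two points suffice. For $f(u)=u^5$, however, no finite number of ordered points reaches the limiting radius $\sqrt{\pi/2}$. With $k$ points and unrestricted degree, the shortfall lies between constant multiples of $k^{-3}$ and $k^{-1}$, and for $k=3$ the supremal radius is exactly $2^{1/4}$.

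## I. Introduction

This paper asks which local stability proofs for polynomial PDEs can be found by SOS programming when the degree may grow without bound. As an example, take the Fisher equation with Dirichlet Boundary Conditions (BCs):
$$u_t=u_{ss}+5u+u^2,\qquad u(t,0)=u(t,1)=0.\tag{1}$$
Its solutions satisfy $\frac12\frac{d}{dt}\|u\|^2=-\|u_s\|^2+5\|u\|^2+\int u^3$. Since $5<\pi^2$ and $|\int u^3|\le\|u\|\|u_s\|^2$, the energy $\|u\|^2$ is a Lyapunov Functional (LF) on a small $L_2$-ball. One would expect an SOS program of high enough degree to recover this fact.

Richardson, Jagt, Peet and Papachristodoulou [1] proposed such a program, building on the Partial Integral (PI) representation of PDEs [2] and on a global test for quadratic PDEs [3]. Their nonnegative functionals are single integrals of sums of squares, and the ball is imposed through multipliers. They prove that feasibility implies stability, offer the test for all 1D polynomial PDEs with linear BCs, and illustrate it numerically on (1). We show that for (1) the program has no exact solution.

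Pointwise certificates for integral inequalities were developed in [4], [5], and the dual occupation measure relaxations are known to have gaps [6], [7]. The closest result to our obstruction is due to Korda and Ríos-Zertuche [7, Sec. 4]: an integral constraint can create a gap, because a mixture of states may satisfy it only on average. That result concerns a fixed functional and corresponds to a scalar multiplier. Here both the LF and the multipliers are unknown functionals of arbitrary degree. Our obstruction also differs from examples of stable ODEs with no polynomial Lyapunov function [8], since (1) has a quadratic LF and lacks only the certificate.

For the nonlinearity $u^5$, the relevant estimate is the sharp inequality of Sz.-Nagy [9],
$$\frac{\pi^2}{4}\int u^6\le\|u\|^4\|u_s\|^2 .\tag{2}$$
Benguria and Loss [10] proved it by taking the cumulative mass $\int^s u^2$ as a coordinate; see also [11]. Our certificates are a discrete counterpart of their argument, in which the rank of an integration variable replaces the cumulative mass.

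**Contribution**: We give a necessary condition for feasibility of the program of [1], valid for PDEs of any order with polynomial coefficients. It also holds for certificates integrated over a cube of any dimension, and it excludes (1) (Thms. 1 and 2). We then integrate over a simplex. For linearly stable Dirichlet problems $u_t=u_{ss}+f(u)$ with $f(u)/u$ unbounded above, some ball can be certified if and only if $\deg f\le5$, and two integration variables are then necessary and sufficient (Thms. 2–4). Finally, for $f(u)=u^5$, we bound from both sides the radius certifiable with $k$ variables (Thm. 5). None of the negative results restricts the degree of the LF or the multipliers.

## II. Notation

Let $\Omega:=[0,1]$. Primes denote derivatives, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ denote the $L_2$ norm and inner product. For a real function on $\Omega$ or $\mathbb R$, set
$$E(u):=\int u^2,\qquad D(u):=\int (u')^2,\qquad N(u):=\int u^6,\qquad g_r:=r^2-E .$$
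For an interval $I$, let $\Delta_k(I):=\{\mathbf s\in I^k: s_1<\dots<s_k\}$, and let $\Delta_k:=\Delta_k((0,1))$.

Let $X_L:=\{y^{(L)}:y\in C_c^\infty(0,1)\}$. Thus $X_0=C_c^\infty(0,1)$, and $X_L$ consists of the $u\in X_0$ with $\int s^ju=0$ for $0\le j<L$. Given $L$, we fix $\chi_0,\dots,\chi_{L-1}\in X_0$ with $\int s^i\chi_j=\delta_{ij}$ for $0\le i,j<L$.

A polynomial on a real vector space is a finite sum of forms, a form being the diagonal of a multilinear map. The derivative of $q$ at $u$ in the direction $h$ is $\nabla q(u)[h]$.

## III. Cones of Nonnegative Distributed Polynomials

We consider the PDEs of [1] with polynomial coefficients:
$$u_t=\mathcal F(u):=F(s,u,u',\dots,u^{(n)}),\qquad u(t)\in X_B.\tag{3}$$
Here $F$ is a real polynomial with $F(s,0,\dots,0)=0$. The space $X_B\subset H^n(\Omega)$ is defined by $n$ homogeneous linear BCs satisfying the rank condition of [1, Lem. 1]. By that lemma, $u\mapsto v:=u^{(n)}$ is a bijection from $X_B$ to $L_2$. Moreover, for large $\bar d$, each of $u(s),\dots,u^{(n)}(s)$ is a linear combination, with coefficients polynomial in $s$, of the entries of
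$$z_u(s):=\Big(v(s),\ \int_0^s\theta^jv(\theta)\,d\theta,\ \int_s^1\theta^jv(\theta)\,d\theta\Big)_{0\le j\le\bar d}.$$
We regard functionals of $v$ as functionals of smooth $u\in X_B$.

**Definition 1.** Consider functionals
$$q(u)=\int_\Gamma P\big(\mathbf s;z_u(s_1),\dots,z_u(s_k)\big)\,d\mathbf s,$$
where $P$ is a real polynomial, and $\bar d$ and $\deg P$ are arbitrary. We write

- $q\in\mathcal P_k^\Box$ if $\Gamma=\Omega^k$ and $P(\mathbf s;\cdot)\ge0$ for all $\mathbf s\in\Gamma$;
- $q\in\mathcal P_k^\triangle$ if $\Gamma=\Delta_k$ and $P(\mathbf s;\cdot)\ge0$ for all $\mathbf s\in\Gamma$;
- $q\in\Sigma_k^\triangle$ if $\Gamma=\Delta_k$ and $P$ is a sum of squares.

The tensor products in [1, Defs. 4 and 9] evaluate all factors at the same point $s$. Hence every cone $\Sigma_{2d}$ of [1] lies in $\mathcal P_1^\Box=\mathcal P_1^\triangle$, even if weights such as $s(1-s)$ are added.

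Splitting a domain of integration according to the order of the variables gives $\mathcal P_k^\Box\subseteq\mathcal P_k^\triangle$. It also shows that, in each of the three families, a product of elements of levels $j$ and $k$ has level $j+k$. In particular, the cones increase with $k$. For fixed degrees, membership in $\Sigma_k^\triangle$ is a semidefinite constraint.

**Definition 2.** For a cone $\mathcal K$, the *$\mathcal K$-test is feasible at radius* $r>0$ if there are $\epsilon,C>0$, $\lambda\ge0$ and $V,p_1,p_2\in\mathcal K$ such that
$$V-\epsilon^2E\in\mathcal K,\qquad C^2E-V-p_1g_r\in\mathcal K,\qquad-\mathcal LV-2\lambda V-p_2g_r\in\mathcal K,\tag{4}$$
where $\mathcal LV$ is the Lie derivative along (3).

For the cones $\Sigma_{2d}$, this is the program of [1, Thm. 1]. The stability conclusion of that theorem uses only nonnegativity, so it applies to all the cones above.

Our negative results use (4) only on $X_0$. There $\mathcal F(u)\in X_0$ and $\mathcal LV(u)=\nabla V(u)[\mathcal F(u)]$. Our positive results use $V=\Phi(E)$, for which $\mathcal LV=2\Phi'(E)\langle u,\mathcal F(u)\rangle$ on all of $X_B$.

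## IV. An Obstruction to Certificates on the Cube

In this section, we reduce (4) modulo products of functionals. This replaces $p\,g_r$ by $r^2p$, so the ball disappears from the constraints.

### A. Local and Decomposable Polynomials

**Definition 3.** A polynomial in $u=y^{(L)}\in X_L$ is *local* if it equals $\int_\Omega G(s,y,\dots,y^{(m)})\,ds$ for a polynomial $G$ with $G(s,0,\dots,0)=0$. It is *decomposable* if it is a finite sum of products of two polynomials that both vanish at $0$. We write $q_1\equiv q_2$ if $q_1-q_2$ is decomposable on $X_L$.

Both properties pass to homogeneous components. The next proof ends with the standard argument that a diagonal form in many variables has large strength; see [12, Prop. 3.3].

**Lemma 1.** *A polynomial on $X_L$ that is both local and decomposable is zero.*

*Proof.* Otherwise there is a nonzero local form $I=\sum_{i=1}^ma_ib_i$, where the $a_i,b_i$ are forms of positive degree. Its degree $d$ is at least $2$. We view $I$ as a function of $y$.

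The Euler–Lagrange expression of $I$ is a polynomial in $s$ and the derivatives of $y$. It is nonzero because $I$ is not constant. For any open interval $U\subset(0,1)$, it is therefore nonzero at some point of $U$ for some $y\in C_c^\infty(U)$. Hence $I$ does not vanish identically on $C_c^\infty(U)$.

Choose $y_1,\dots,y_{2m+1}$ with disjoint supports and $c_j:=I(y_j)\ne0$. Then $I(\sum_j x_jy_j)=\sum_jc_jx_j^d$. As forms in $x$, the $2m$ polynomials $a_i,b_i$ have a common zero in $\mathbb C^{2m+1}\setminus\{0\}$. The gradient of $\sum a_ib_i$ vanishes there, but that of $\sum c_jx_j^d$ vanishes only at $0$. ∎

**Lemma 2.** *Let $q=\sigma_0+\sigma_1g_r$ with $\sigma_0,\sigma_1\in\mathcal P_k^\Box$ and $q(0)=0$. For all large $L$, we have $q\equiv I$ for a local polynomial $I$ that is nonnegative on all of $X_L$.*

*Proof.* Since $\sigma_0(0)+r^2\sigma_1(0)=0$, both $\sigma_i$ vanish at $0$. Thus $\sigma_1E$ is decomposable and $q\equiv\sigma_0+r^2\sigma_1$. Let $P$ be the integrand of this last functional. The function $P(\mathbf s;0)$ is nonnegative with integral zero, so it vanishes. Therefore
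$$P=\sum_{i=1}^kP(\mathbf s;0,\dots,z_i,\dots,0)+\tilde P,$$
where each monomial of $\tilde P$ involves at least two of the vectors $z_i$.

The integral of such a monomial over the cube factors into $k$ single integrals, at least two of which vanish at $u=0$. It is thus decomposable. It follows that $q\equiv\int_\Omega G(s,z_u(s))\,ds$ for a polynomial $G$ with $G(s,0)=0$ and $G(s,\cdot)\ge0$ for $s\in\Omega$.

If $L>\bar d$ and $v=y^{(L+n)}$, integration by parts writes each entry of $z_u(s)$ as a linear combination of derivatives of $y$ at $s$, with polynomial coefficients. The last integral is then local. ∎

### B. A Necessary Condition for Feasibility

The following Theorem shows that a local certificate on the cube is a global one, once finitely many moments are set to zero.

**Theorem 1.** *Suppose the $\mathcal P_k^\Box$-test for (3) is feasible for some $k$ and $r$. Let $V_2$ be the quadratic part of $V$. Then $\epsilon^2E\le V_2\le C^2E$, and there is an $L$ such that*
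$$\nabla V_2(u)[\mathcal F(u)]\le-2\lambda V_2(u)\qquad\text{for all }u\in X_L,\tag{5}$$
*with no restriction on $\|u\|$.*

*Proof.* On the ball we have $\epsilon^2E\le V\le C^2E$. Approaching $0$ along rays shows that $V$ has no constant or linear part, and that $V_2$ obeys the same bounds.

By Fubini's theorem, $V_2(u)=\langle v,\mathcal Qv\rangle$ for a self-adjoint PI operator
$$(\mathcal Qv)(s)=Q_0(s)v(s)+\int_0^sQ_1(s,\theta)v(\theta)\,d\theta+\int_s^1Q_1(\theta,s)v(\theta)\,d\theta$$
with polynomial $Q_0,Q_1$. Take $L>\deg Q_1$, large enough that Lem. 2 applies to all three constraints in (4). Integration by parts gives a differential operator $\mathcal A=\sum_jA_j(s)\partial_s^j$, with polynomial coefficients, such that
$$\tfrac12\nabla V_2(u)[h]=\langle\mathcal Qv,h^{(n)}\rangle=\langle\mathcal Ay,h\rangle\qquad(u=y^{(L)}\in X_L,\ h\in X_0).\tag{6}$$
Taking $h=u$ and $h=\mathcal F(u)$ shows that $q:=-\nabla V_2[\mathcal F]-2\lambda V_2$ is local.

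By Lem. 2, there are nonnegative local polynomials $I_0,I_1,I_2$ with
$$V\equiv\epsilon^2E+I_0\equiv C^2E-I_1,\qquad-\mathcal LV-2\lambda V\equiv I_2 .$$
By Lem. 1, $\epsilon^2E+I_0=C^2E-I_1$. This polynomial lies between $\epsilon^2E$ and $C^2E$ on all of $X_L$, so it is a quadratic form. Comparing components of degree at least $3$, we find that $W:=V-V_2$ is decomposable. Write $W=\sum_ia_ib_i$ on $X_L$, with $a_i(0)=b_i(0)=0$.

Set $\mu_j(u):=\int s^j\mathcal F(u)$ and $\mathcal G(u):=\mathcal F(u)-\sum_{j<L}\mu_j(u)\chi_j$, so that $\mathcal G(u)\in X_L$. On $X_L$,
$$\nabla W[\mathcal F]=\sum_i\big(a_i\,\nabla b_i[\mathcal G]+b_i\,\nabla a_i[\mathcal G]\big)+\sum_{j<L}\mu_j\,\nabla W[\chi_j].$$
Every factor on the right vanishes at $u=0$, so $\nabla W[\mathcal F]\equiv0$. Hence $q\equiv I_2$, and Lem. 1 gives $q=I_2\ge0$. ∎

The only property of $g_r$ used here is that it is a polynomial with $g_r(0)>0$. The same proof applies if each multiplier term is replaced by $\sum_ip_ig_i$, where $p_i\in\mathcal P_k^\Box$ and the $g_i$ are any polynomials positive at $0$. Other neighbourhoods of the origin, or products of constraints, therefore do not help.

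We now turn (5) into a condition on the PDE alone. Suppose $F$ has degree $d\ge2$ in $u,\dots,u^{(n)}$. Among its terms of degree $d$, keep those with the largest total number $\kappa$ of derivatives. We call their sum $F_*$ the *leading nonlinear term*.

**Theorem 2.** *Suppose the leading nonlinear term of (3) can produce energy, in the sense that*
$$\int_{\mathbb R}\phi\,F_*(s_0,\phi,\dots,\phi^{(n)})\,dx>0\tag{7}$$
*for some $s_0\in(0,1)$ and $\phi\in C_c^\infty(\mathbb R)$. Then the $\mathcal P_k^\Box$-test is infeasible for every $k$ and every $r>0$. In particular, the program of [1, Thm. 1] is infeasible at every degree and radius.*

*Proof.* Suppose the test is feasible, and take $L$ and $\mathcal A$ from the last proof. Let $\mathcal F_d$ be the degree-$d$ part of $\mathcal F$. Replacing $u$ by $tu$ in (5) and letting $t\to+\infty$ gives
$$\langle\mathcal Ay,\mathcal F_d(y^{(L)})\rangle\le0\qquad(y\in X_0).\tag{8}$$
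By (6), the bounds on $V_2$, and the Cauchy–Schwarz inequality for $V_2$,
$$\|\mathcal Ay\|\le C^2\|y^{(L)}\|,\qquad\langle\mathcal Ay,y^{(L)}\rangle\ge\epsilon^2\|y^{(L)}\|^2 .$$
Insert $y(s)=\nu^{-L}\psi(\nu(s-s_1))$, with $\psi\in C_c^\infty(\mathbb R)$ and $s_1\in(0,1)$, and let $\nu\to\infty$. The first bound shows that $\mathcal A$ has order at most $L$. The second then shows that $A_L\ge\epsilon^2$ on $(0,1)$.

Now insert the same $y$ in (8), with $s_1=s_0$, and multiply by $\nu^{1-\kappa}$. In the limit, the integral in (7) is nonpositive for $\phi=\psi^{(L)}$. This covers every $\phi\in C_c^\infty(\mathbb R)$ whose first $L$ moments vanish.

For a general $\phi$, the function
$$\phi(x)-\sum_{j<L}\Big(\int\theta^j\phi(\theta)\,d\theta\Big)T^{-j-1}\chi_j(x/T)$$
has this property. For large $T$, the correction is supported in $[0,T]$, away from the support of $\phi$, and it is $O(1/T)$ together with its derivatives. It changes the integral in (7) by $O(T^{-d})$. Letting $T\to\infty$ contradicts (7). ∎

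For even $d$, replacing $\phi$ by $-\phi$ shows that feasibility forces the integral in (7) to vanish identically, as it does for the Burgers term $uu_s$. For quadratic PDEs, this is the leading-order part of the cancellation already required by the global test of [3].

For $u_t=u_{ss}+f(u)$ with $\deg f\ge2$, condition (7) holds exactly when $f$ has even degree or a positive leading coefficient. Equivalently, $\sup_{x\ne0}f(x)/x=\infty$.

## V. SOS Certificates on the Simplex

Integrals over a simplex do not factor, so they escape Lem. 2. For the rest of the paper, we consider
$$u_t=u_{ss}+f(u),\qquad u(t,0)=u(t,1)=0,\tag{9}$$
where $f$ is a polynomial with $f(0)=0$.

### A. Two Ordered Variables

The BCs give
$$u(s)^2=\int_\Omega\operatorname{sgn}(s-\theta)\,u(\theta)u'(\theta)\,d\theta .\tag{10}$$
Since $\operatorname{sgn}(s-\theta)$ is constant on each of the two triangles of $\Omega^2$, it may be used inside a square in $\Sigma_2^\triangle$. Part (i) below is the usual Riccati proof of the Poincaré inequality, written in this cone.

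**Lemma 3.** *(i) If $\alpha<\pi^2$, then $D-\alpha E\in\Sigma_2^\triangle$. (ii) For every $r>0$, we have $r^4D-N\in\Sigma_2^\triangle+g_r\Sigma_2^\triangle$.*

*Proof.* (i) Take $a\in(0,\pi)$ with $a^2>\alpha$. The function $b=a\tan(a(s-\frac12))$ satisfies $b'-b^2=a^2$. Replace it by a $C^1$-close polynomial, so that $c:=b'-b^2-\alpha>0$ on $\Omega$. By the Markov–Lukács theorem, $c=sc_1+(1-s)c_2$ for SOS polynomials $c_1,c_2$. Integration by parts gives
$$D-\alpha E=\int_\Omega(u'+bu)^2+\int_{\Delta_2}\big(c_1(s_2)u(s_2)^2+c_2(s_1)u(s_1)^2\big)\,d\mathbf s .$$

(ii) By (10),
$$\sigma:=\int_{\Omega^2}\big(r^2u(s)u'(\theta)-\operatorname{sgn}(s-\theta)u(s)^3u(\theta)\big)^2d\theta\,ds=r^4ED-2r^2N+EN .$$
Hence $r^2(r^4D-N)=\sigma+(r^4D+N)g_r$. ∎

**Theorem 3.** *If $\deg f\le5$ and $f'(0)<\pi^2$, then the $\Sigma_2^\triangle$-test for (9) is feasible at some radius, with $V=E$ and $\lambda>0$.*

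*Proof.* Choose $\lambda\in(0,1)$ with $f'(0)+2\lambda<(1-\lambda)\pi^2$. For large $K>0$, the univariate polynomial $h(x):=(f'(0)+\lambda)x^2+Kx^6-xf(x)$ is nonnegative, hence SOS. Set $r^4:=\lambda/K$, $\epsilon=C=1$ and $p_1=0$. Then
$$\tfrac12(-\mathcal LE-2\lambda E)=\int_\Omega h(u)+K(r^4D-N)+\big[(1-\lambda)D-(f'(0)+2\lambda)E\big],$$
and Lem. 3 completes the proof. ∎

### B. More Ordered Variables

Further variables improve the constant in Lem. 3(ii). For $k\ge3$, define
$$\varsigma_k:=\sin^2\frac{\pi}{2k},\qquad\gamma_k:=\frac{(k-1)(k-2)\varsigma_k}{1-k\varsigma_k}.$$
Here $k\varsigma_k\le\pi^2/(4k)<1$. We have $\gamma_3=2$ and $\gamma_k=\pi^2/4-O(1/k)$, so the next Lemma recovers (2) in the limit.

**Lemma 4.** *For $k\ge3$, we have $E^{k-3}(E^2D-\gamma_kN)\in\Sigma_k^\triangle$.*

*Proof.* For $\xi\in\mathbb R^k$, put $y_l:=\frac12(\sum_{i\le l}\xi_i-\sum_{i>l}\xi_i)$. Then $y_0=-y_k$ and $\xi_l=y_l-y_{l-1}$. The shift $(y_1,\dots,y_k)\mapsto(y_0,\dots,y_{k-1})$ is orthogonal. Its eigenvalues are $k$th roots of $-1$, which lie at distance at least $2\sin\frac\pi{2k}$ from $1$. This gives a discrete Wirtinger inequality, in the manner of [13]:
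$$Q(\xi):=\sum_{l=1}^k\xi_l^2-4\varsigma_k\sum_{l=1}^ky_l^2\ge0 .$$
Thus $Q$ is SOS. Since $4\sum_{l=1}^ky_l^2=\sum_{i,j}(k-2|i-j|)\xi_i\xi_j$,
$$Q=(1-k\varsigma_k)\sum_i\xi_i^2-2(k-2)\varsigma_k\sum_{i<j}\xi_i\xi_j+4\varsigma_k\sum_{i<l<j}\xi_i\xi_j .$$

Substitute $\xi_i:=u'(s_i)\prod_{j\ne i}u(s_j)$ and integrate over $\Delta_k$. In each sum, the points not named by an index carry the factor $u^2$ and take all positions relative to the named points. Using $\int_0^suu'=-\int_s^1uu'=u(s)^2/2$, we obtain
$$\int_{\Delta_k}\sum_i\xi_i^2=\frac{E^{k-1}D}{(k-1)!},\qquad\int_{\Delta_k}\sum_{i<j}\xi_i\xi_j=\frac{E^{k-2}}{2(k-2)!}\Big(\int_\Omega uu'\Big)^2=0,$$
$$\int_{\Delta_k}\sum_{i<l<j}\xi_i\xi_j=-\frac{E^{k-3}N}{4(k-3)!}.$$
Hence $\int_{\Delta_k}Q=\frac{1-k\varsigma_k}{(k-1)!}E^{k-3}(E^2D-\gamma_kN)$. ∎

For $k=3$, the certificate is the single square $E^2D-2N=2\int_{\Delta_3}(\xi_1-\xi_2+\xi_3)^2$.

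**Lemma 5.** *Let $f(u)=u^5$, $k\ge3$ and $0<r^4<\gamma_k$. Then the $\Sigma_k^\triangle$-test for (9) is feasible at radius $r$, with $\lambda>0$.*

*Proof.* Write $q_1\succeq q_2$ if $q_1-q_2\in\Sigma_k^\triangle+g_r\Sigma_k^\triangle$. Set
$$x:=E/r^2,\qquad m:=k-3,\qquad\rho:=r^4/\gamma_k<1,\qquad b:=\frac{r^4}{2(1-\rho)}.$$
Since $1-x=g_r/r^2$, we have $x^jD\succeq x^{j+1}D$ and $x^jE\succeq x^{j+1}E$ for $0\le j<k$. Lem. 4 at level $3$, multiplied by $x^j$, and Lem. 4 at level $k$ then give
$$\tfrac12r^4x^{j+1}D\succeq x^jN\quad(0\le j<m),\qquad\rho x^mD\succeq x^mN .$$
Therefore $x^j(D-N)\succeq(1-\rho)(x^j-bx^{j+1})D$ for $j<m$, and $x^m(D-N)\succeq(1-\rho)x^mD$. Multiplying by $b^j$ and summing,
$$\sum_{j=0}^m(bx)^j(D-N)\succeq(1-\rho)D .$$

Let $V:=E\sum_{j=0}^m(bx)^j/(j+1)$, $\epsilon:=1$ and $C^2:=\sum_{j=0}^mb^j$. Then $V$ and $V-E$ lie in $\Sigma_k^\triangle$, and $C^2E\succeq V$. By Lem. 3(i),
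$$-\tfrac12\mathcal LV=\sum_{j=0}^m(bx)^j(D-N)\succeq(1-\rho)E\succeq\frac{1-\rho}{C^2}V .$$
So (4) holds with $\lambda=(1-\rho)/C^2$. ∎

This $V$ is an increasing function of $E$, so the whole ball of radius $r$ is one of its sublevel sets.

## VI. Limits of Certificates on the Simplex

We now evaluate an arbitrary certificate on concentrating states. For $\phi\in C_c^\infty(\mathbb R)$ and large $\nu$, let
$$\phi_\nu(s):=\nu^{1/2}\phi\big(\nu(s-\tfrac12)\big)\in X_0,$$
so that $E(\phi_\nu)=E(\phi)$.

Write $J_\phi:=(\phi,\phi',\phi'')$, and give its entries the weights $\frac12,\frac32,\frac52$. For a monomial in $J_\phi(x_1),\dots,J_\phi(x_m)$, let $e_i$ be the total weight of its factors at $x_i$. A polynomial in these variables has *type* $\omega$ if each of its monomials satisfies
$$e_i\ge1\ \text{ for all }i,\qquad\sum_{i=1}^m(e_i-1)=\omega .$$
The next Lemma is the reason why raising the degree does not help.

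**Lemma 6.** *Let $q\in\mathcal P_k^\triangle$ and $\omega\in\{0,2\}$. Suppose that, for some $c$, we have $q(u)\le c\|u''\|^{\omega/2}$ for all $u\in X_0$ with $E(u)=r^2$. Then there are nonnegative polynomials $P_0,\dots,P_k$ of type $\omega$ such that, for every $\phi\in C_c^\infty(\mathbb R)$,*
$$\lim_{\nu\to\infty}\nu^{-\omega}q(\phi_\nu)=\sum_{m=0}^k\int_{\Delta_m(\mathbb R)}P_m\big(J_\phi(x_1),\dots,J_\phi(x_m)\big)\,d\mathbf x .$$
*The term $m=0$ is a constant, which is zero if $\omega=2$.*

*Proof.* See the Appendix. ∎

**Lemma 7.** *Let $V$ be feasible for the $\mathcal P_k^\triangle$-test for (9) at radius $r$. There is a polynomial $\Phi$, with $\Phi'>0$ on $(0,\infty)$, such that*
$$\nabla V(\phi_\nu)[\psi_\nu]\to2\Phi'(E(\phi))\langle\phi,\psi\rangle\qquad\text{for all }\phi,\psi\in C_c^\infty(\mathbb R).$$
*Moreover, there is a $c$ such that $|\nabla V(u)[h]|\le c\|h\|$ for all $u,h\in X_0$ with $\|u\|\le r$.*

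*Proof.* Since $V$ is bounded on the ball, Lem. 6 applies with $\omega=0$. The only monomial of type $0$ is $\prod_i\phi(x_i)^2$. Hence $V(\phi_\nu)\to\Phi(E(\phi))$ for a polynomial $\Phi$ with nonnegative coefficients. It is nonconstant because $V\ge\epsilon^2E$. The polynomials $t\mapsto V((\phi+t\psi)_\nu)$ have bounded degree and converge pointwise, so their derivatives at $0$ converge.

By interpolation along rays, each homogeneous component of $V$ is bounded on the ball. So $V$ is bounded on every ball. For $\|h\|=1$, the derivative $\nabla V(u)[h]$ is a fixed linear combination of the values $V(u+jh)$, $0\le j\le\deg V$. This gives the last claim. ∎

It follows first that the degree bound in Thm. 3 cannot be raised.

**Theorem 4.** *If $\deg f\ge6$ and $\sup_{x\ne0}f(x)/x=\infty$, then the $\mathcal P_k^\triangle$-test for (9) is infeasible for every $k$ and every $r>0$.*

*Proof.* Suppose it is feasible at radius $r$. Write $f(x)=\sum_{j=1}^df_jx^j$ with $f_d\neq0$, and choose $\phi$ with $E(\phi)=r^2$ and $f_d\int\phi^{d+1}>0$. We have
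$$\mathcal F(\phi_\nu)=\nu^2(\phi'')_\nu+\sum_jf_j\nu^{(j-1)/2}(\phi^j)_\nu .\tag{11}$$
Since $(d-1)/2>2$, Lem. 7 gives $\nu^{-(d-1)/2}\mathcal LV(\phi_\nu)\to2\Phi'(r^2)f_d\int\phi^{d+1}>0$. But (4) requires $\mathcal LV\le0$ on the ball. ∎

At the critical degree $5$, every finite number of variables leaves a gap.

**Theorem 5.** *Consider (9) with $f(u)=u^5$, and let $\mathcal K$ be either $\Sigma_k^\triangle$ or $\mathcal P_k^\triangle$. Let $r_k$ be the supremum of the radii at which the $\mathcal K$-test is feasible, or $0$ if there are none. Then $r_1=0$, $1\le r_2^4\le\frac32$, and for $k\ge3$,*
$$\gamma_k\le r_k^4\le\min\Big\{3-\frac3k,\ \ \frac{\pi^2}4-\frac{\pi^2}{k(k+1)(k+2)}\Big\}.$$
*In particular, $r_3=2^{1/4}$, and $r_k$ converges to $\sqrt{\pi/2}$ without reaching it.*

*Proof.* The lower bounds follow from Lem. 5, and from Lem. 3(ii) with $r=1$, $V=E$ and $\lambda=0$. For the upper bounds, let $k\ge1$ and suppose the $\mathcal P_k^\triangle$-test is feasible at radius $r$. Put $R:=r^2$.

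*Step 1: a limiting identity.* Let $\sigma:=-\mathcal LV-2\lambda V-p_2g_r\in\mathcal P_k^\triangle$, and take $u\in X_0$ with $E(u)=R$. By (10), $\sup u^4\le ED$, and also $D\le\|u\|\|u''\|$. Hence $\|u^5\|\le R^2\|u''\|$. Lem. 7 then gives $\sigma(u)\le-\mathcal LV(u)\le c(1+R^2)\|u''\|$, so Lem. 6 applies to $\sigma$ with $\omega=2$.

For $E(\phi)=R$, equation (11) and Lem. 7 also give
$$\nu^{-2}\sigma(\phi_\nu)\to2\Phi'(R)\big(D(\phi)-N(\phi)\big).$$
Multiply the $m$th term of Lem. 6 by $(E(\phi)/R)^{k-m}=1$, split the product according to the order of the variables, and divide by $2\Phi'(R)$. We obtain a nonnegative polynomial $H$ of type $2$ such that
$$D(\phi)-N(\phi)=\int_{\Delta_k(\mathbb R)}H\big(J_\phi(x_1),\dots,J_\phi(x_k)\big)\,d\mathbf x\qquad\text{whenever }E(\phi)=R.\tag{12}$$

*Step 2: the terms with a squared derivative.* Every monomial of $H$ has $e_i\le3$. Thus $H$ is affine in each $\phi''(x_i)$, and being nonnegative, it is independent of these variables. A monomial divisible by $\phi'(x_i)^2$ must be $\xi_i^2$, where $\xi_i:=\phi'(x_i)\prod_{j\ne i}\phi(x_j)$. So
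$$H=\sum_i\alpha_i\xi_i^2+H_1,$$
where $H_1$ is affine in each $\phi'(x_i)$ separately.

Fix $\phi$ with $E(\phi)=R$, and let $\psi\in C_c^\infty(\mathbb R)$. Apply (12) to $c_\ell(\phi+\ell^{-1}\psi\sin\ell x)$, where $c_\ell\to1$ restores the energy $R$. As $\ell\to\infty$, these functions converge uniformly to $\phi$, and their derivatives are $\phi'+\psi\cos\ell x+o(1)$ uniformly. By the Riemann–Lebesgue lemma, the integral of $H_1$ converges to its value at $\phi$. Subtracting (12) for $\phi$ from the limit leaves
$$\int\psi^2\,dx=\int\psi^2\sum_{i=1}^k\alpha_i\frac{\mu^{i-1}(R-\mu)^{k-i}}{(i-1)!\,(k-i)!}\,dx,\qquad\mu(x):=\int_{-\infty}^x\phi^2 .$$
As $\psi$ is arbitrary, the sum equals $1$ for all $\mu\in[0,R]$. The Bernstein polynomials are linearly independent, so every $\alpha_i$ equals $\alpha:=(k-1)!/R^{k-1}$.

*Step 3: reflecting one point.* Let $\phi$ be even, with $E(\phi)=R$. Let $\Gamma_i\subset\Delta_k(\mathbb R)$ be the set on which $|x_i|<|x_j|$ for all $j\ne i$. These sets partition $\Delta_k(\mathbb R)$ up to a null set.

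The reflection $x_i\mapsto-x_i$ preserves $\Gamma_i$, since no other point lies between $x_i$ and $-x_i$. It changes the sign of $\phi'(x_i)$ and fixes the other arguments of $H$. The average of $H$ over the reflection is therefore
$$\alpha\xi_i^2+H|_{\phi'(x_i)=0}\ge\alpha\xi_i^2 .$$
With $\tau(x):=R^{-1}\int_{|\theta|>|x|}\phi(\theta)^2d\theta$, identity (12) yields
$$D(\phi)-N(\phi)\ge\alpha\sum_i\int_{\Gamma_i}\xi_i^2\,d\mathbf x=\int_{\mathbb R}\phi'(x)^2\,\tau(x)^{k-1}dx .\tag{13}$$
By density, (13) holds for all even $\phi\in H^1(\mathbb R)$ with $E(\phi)=R$.

*Step 4: two profiles.* The map $\tau$ sends the measure $\phi^2dx$ to $R\,d\tau$ on $[0,1]$.

For $\phi=\sqrt R\,e^{-|x|}$, we have $\phi'^2=\phi^2$ almost everywhere, $D=R$ and $N=R^3/3$. Then (13) reads $R-R^3/3\ge R/k$, that is, $R^2\le3-3/k$.

For $\phi^2=(R/\pi)\operatorname{sech}x$, we have $\tanh|x|=\cos\frac{\pi\tau}2$ and $\phi'^2=\frac14\phi^2\cos^2\frac{\pi\tau}2$. Also $D=R/8$ and $N=R^3/(2\pi^2)$. Since $\cos\frac{\pi\tau}2\ge1-\tau$, inequality (13) gives
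$$\frac R8-\frac{R^3}{2\pi^2}\ge\frac R4\int_0^1\tau^{k-1}(1-\tau)^2d\tau=\frac{R}{2k(k+1)(k+2)} .$$
This is the second upper bound. ∎

Thus, to come within $\eta$ of $\sqrt{\pi/2}$, at least a constant multiple of $\eta^{-1/3}$ variables is needed at any degree, and $O(\eta^{-1})$ variables suffice. The limit $\sqrt{\pi/2}$ is the radius on which (2) makes the energy nonincreasing. We do not claim that it is the radius of the largest ball in the region of attraction.

**Table I.** Bounds on $r_k^4$ from Thm. 5, rounded outwards.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | limit |
|---|---|---|---|---|---|---|---|
| lower | 0 | 1 | 2 | 2.121 | 2.192 | 2.332 | $\pi^2/4$ |
| upper | 0 | 1.5 | 2 | 2.25 | 2.4 | 2.460 | $\pi^2/4$ |

## VII. Example: The Fisher Equation

We return to (1). The sign of its quadratic term is immaterial, as it is reversed by $u\mapsto-u$. By Thm. 2, the program stated in [1] is infeasible for (1) at every radius. The feasibility reported in [1, Sec. VIII], up to $r=4.048$ with $V=E$, is therefore not an exact solution of that program. We have not examined the implementation, and the implication proved in [1, Thm. 1] is unaffected.

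The reported radius can also be checked directly. Let $w:=s(1-s)$ and $u:=a(w+2w^2)$. Then
$$E(u)=\frac{43}{630}a^2,\qquad\tfrac12\mathcal LE(u)=a^2\Big(\frac{1301}{60060}a-\frac{211}{630}\Big).$$
For $a=15.47$, we get $\|u\|<4.042$ and $\mathcal LE(u)>0$. So the energy is not an LF on the ball of radius $4.048$.

With two ordered variables, (1) has an exact certificate of degree four in the state. By (10),
$$\tfrac12(-\mathcal LE-2\lambda E)=\tfrac14\int_{\Omega^2}\big(u'(\theta)-2\operatorname{sgn}(s-\theta)u(s)u(\theta)\big)^2d\theta\,ds+\big[\tfrac34D-(5+r^2+\lambda)E\big]+E\,g_r .$$
By Lem. 3(i), the bracket lies in $\Sigma_2^\triangle$ whenever $5+r^2+\lambda<\frac34\pi^2$. This holds, for instance, for $r=1.5$ and $\lambda=0.1$. We have not optimized this radius.

## VIII. Conclusion

We studied how the domain of integration limits distributed SOS stability tests, independently of their degree. The results are as follows.

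- **Cubes.** For PDEs with polynomial coefficients, certificates on a cube, including those of [1], cannot exist if the leading nonlinear term can produce energy.
- **Two ordered variables.** These certify a ball for every problem (9) with $f'(0)<\pi^2$ and $\deg f\le5$. If $\deg f\ge6$ and $f(u)/u$ is unbounded above, no number of ordered variables does.
- **The critical equation.** For $f(u)=u^5$, the radius certifiable with $k$ ordered variables falls short of $\sqrt{\pi/2}$ by at least order $k^{-3}$ and at most order $k^{-1}$.

The exact order of this shortfall remains open. Our negative results concern integrands that are polynomials in linear PI operators applied to the state. They do not cover cones that allow a nonlinear running integral, such as $\int_0^su^2$, inside a square.

## Appendix: Proof of Lemma 6

For $u\in X_0$, let $w_u(s):=(\int_0^s\theta^ju(\theta)\,d\theta)_{0\le j\le\bar d}$. Integration by parts expresses $z_u(s)$ as a polynomial in $s$, $J_u(s)$, $w_u(s)$ and $w_u(1)$. So on $X_0$,
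$$q(u)=\int_{\Delta_k}P\big(\mathbf s,\mathbf w;J_u(s_1),\dots,J_u(s_k)\big)\,d\mathbf s,\qquad\mathbf w:=\big(w_u(s_1),\dots,w_u(s_k),w_u(1)\big).$$
The polynomial $P$ is nonnegative for $\mathbf s\in\overline{\Delta_k}$ and all real values of its other arguments. Give $\mathbf s$ and $\mathbf w$ weight zero. We may assume $P\ne0$.

*Step 1: a bound on the weights.* We claim that every monomial of $P$ satisfies
$$\sum_{i\in S}(e_i-1)\le\omega\qquad\text{for all }S\subseteq\{1,\dots,k\}.\tag{14}$$
This is trivial for $S=\emptyset$, so fix $S\neq\emptyset$. Let $e$ be the largest value of $\sum_{i\in S}e_i$ over the monomials of $P$, and let $P^*$ be the sum of the terms attaining it. As a limit of rescalings of $P$, the polynomial $P^*$ is nonnegative for $\mathbf s\in\Delta_k$. Fix $\mathbf t\in\Delta_k$ such that $P^*(\mathbf t,\cdot)$ is not the zero polynomial.

Consider functions $g\in X_0$ that vanish near $t_i$ for all $i\in S$. The linear map
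$$g\mapsto\big(w_g(t_1),\dots,w_g(t_k),w_g(1),(J_g(t_i))_{i\notin S}\big)$$
is onto. Indeed, one first prescribes the jets, and then adjusts the moments on each of the $k+1$ open intervals cut out by the $t_i$. Using a linear right inverse, the functions with $\|g\|<r$ cover a neighbourhood of zero. A nonzero polynomial cannot vanish on an open set. So we may choose such a $g$, and vectors $J_i\in\mathbb R^3$ for $i\in S$, at which $P^*(\mathbf t,\cdot)>0$.

Choose $\psi_i\in C_c^\infty(\mathbb R)$ with $J_{\psi_i}(0)=J_i$ and $\sum_{i\in S}\|\psi_i\|^2=r^2-\|g\|^2$. This is possible by cutting off close to $0$ and adding a bump elsewhere. Set
$$u(s):=g(s)+\sum_{i\in S}\nu^{1/2}\psi_i(\nu(s-t_i)).$$
For large $\nu$ the summands have disjoint supports, so $E(u)=r^2$. Also $\|u''\|=O(\nu^2)$, so the hypothesis gives $q(u)=O(\nu^\omega)$.

Since $P\ge0$, we can bound $q(u)$ below by restricting the integral to
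$$s_i=t_i+x_i/\nu\ \ (i\in S),\qquad s_i=t_i+x_i\ \ (i\notin S),\qquad|x_i|\le\delta,$$
for a small fixed $\delta>0$. As $\nu\to\infty$, we have $w_u\to w_g$ uniformly. So on this set, $\nu^{-e}P$ converges uniformly to a continuous function of $\mathbf x$ that is positive at $\mathbf x=0$. Hence $\liminf\nu^{|S|-e}q(u)>0$. This forces $e-|S|\le\omega$, which is (14).

*Step 2: the limit.* Let $\phi$ be supported in $(-T,T)$. Split $\Delta_k$ according to which points lie to the left of, inside, and to the right of the window $|s-\frac12|<T/\nu$. On one such piece, let $S$ index the points inside the window, and let $m:=|S|$.

For $i\notin S$ we have $J_{\phi_\nu}(s_i)=0$. For $i\in S$, substitute $s_i=\frac12+x_i/\nu$. In $\nu^{-\omega}q(\phi_\nu)$, each remaining monomial then carries the factor
$$\nu^{\sum_{i\in S}(e_i-1)-\omega},$$
whose exponent is nonpositive by (14). Moreover, $\mathbf w\to0$ uniformly.

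The piece therefore converges to the integral over $\Delta_m((-T,T))$ of a polynomial in the jets $J_\phi(x_i)$, $i\in S$. To obtain this polynomial, set $\mathbf w$ and the outside jets to zero, set $s_i=\frac12$ for $i\in S$, and keep the monomials with equality in (14). Then integrate the other $s_i$ over their ordered ranges in $(0,\frac12)$ and $(\frac12,1)$. The result does not depend on $\phi$ or $T$. It is nonnegative, being an integral of limits of rescalings of $P$.

For a retained monomial, (14) applied to $S\setminus\{i\}$ gives $e_i\ge1$ for each $i\in S$. So the polynomial has type $\omega$. In particular, it vanishes when any $x_i$ is outside the support of $\phi$, and the integral extends to $\Delta_m(\mathbb R)$. Summing over the pieces with $|S|=m$ defines $P_m$. ∎
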